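# Sharp Minimax Rates for Conditional Quantile Trajectories of Monotone Processes from Noiseless Snippet Data, Uniformly over All Quantile Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each subject in a longitudinal study is followed only briefly, the data reduce to one level and one slope per subject. Conditional quantile trajectories describe long-term behavior from such snippets by following a fixed quantile of the slope given the level. Existing theory treats one trajectory at a time and bounds its error by the nonparametric error of the quantile estimate. We determine the optimal accuracy for the whole family of trajectories over a fixed time horizon. We assume that levels and slopes are observed without noise and have a Lipschitz density that is bounded away from zero on a rectangle. For monotone processes, an explicit estimator has error $O_p(n^{-1/2})$ at every quantile level, however extreme. If the slopes stay away from zero, this holds for all trajectories simultaneously. If their range reaches zero, the largest error over all quantile levels has minimax order $(\log\log n/n)^{1/2}$, and the estimator attains the exact minimax constant. When the starting level also varies, the minimax order becomes $(\log n/n)^{1/2}$. For slopes of both signs and quantile levels away from 0 and 1, we find the minimax rate as a function of the initial speed.

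KEY WORDS: Accelerated longitudinal study, autonomous differential equation, exact minimax constant, extreme quantile, order statistics, uniform convergence.

## 1. INTRODUCTION

Many longitudinal studies observe each subject for a small fraction of the period over which growth or decline takes place. In studies of disease, the time since onset is usually unknown as well, so the short records cannot be placed on a common time axis. For monotone processes, Abramson and Müller (1994) and Vittinghoff et al. (1994) resolved this by regressing slope on level and solving the resulting differential equation.

Dawson and Müller (2018) extended this idea from means to distributions. With $\xi_\alpha(u)$ denoting the $\alpha$-quantile of the slope at level $u$, their quantile trajectory $z_{\alpha,x}$ solves $z'=\xi_\alpha(z)$, $z(0)=x$. Their main result (Theorem 2; numbering refers to the arXiv version) concerns fixed $\alpha$ and $x$ and noiseless levels and slopes. Suppose $\xi_\alpha$ is estimated uniformly at rate $\beta_n$, its derivative is estimated consistently, and the equation is solved by a method of order $q$ with step $\delta_n$. Then the numerical solution $\tilde\psi$ satisfies
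$$\sup_{0\le s\le\tau}|\tilde\psi(s)-z_{\alpha,x}(s)|=O(\delta_n^q)+O_p(\beta_n).\tag{1}$$
For their kernel estimator they obtain $\beta_n=h_n+\{\log n/(nh_n)\}^{1/2}$, which is at best of order $(\log n/n)^{1/3}$. The later approach of Zhou and Müller (2024), for Gaussian snippets, also inherits the rate of its first-stage regressions.

Integration can improve on such rates. Koltchinskii et al. (2007) showed this for integral curves of a noisy mean vector field. Root-$n$ estimation of averages of nonparametric components is treated by Newey (1994), and functionals of conditional quantiles by Belloni et al. (2019) and Escanciano and Gazzei (2026). These works lead one to expect the rate $n^{-1/2}$ for a single trajectory with a central quantile level and a speed bounded away from zero.

They do not settle what happens for the family of trajectories, which includes the best and worst cases that motivate the use of quantiles. If the slopes of an increasing process can be arbitrarily small, then as $\alpha\to0$ the quantile becomes extreme and the trajectory stalls. The range of levels over which errors are averaged shrinks to a point. Results on extreme conditional quantiles at one covariate value, such as Daouia et al. (2013), do not cover this transition either.

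We show that the loss of averaging is exactly offset by the smaller variance of an extreme quantile. We keep the noiseless observations, fixed horizon $\tau$ and density bounds of Dawson and Müller, and require only that the joint density $f$ of level and slope be Lipschitz. For increasing processes, our estimator replaces (1) by the following bounds.

- The root mean squared error is at most $Cn^{-1/2}$, with one constant for all $\alpha\in(0,1)$ and all $x$.
- If the range of slopes reaches zero, the supremum of the error over all $\alpha\in(0,1)$ is at most $(1+o_p(1))\{2\tau\log\log n/(nf(x,0))\}^{1/2}$ at each interior $x$. This is minimax, including the constant.
- In the same case, the supremum over all $\alpha$ and all $x$ has minimax order $(\log n/n)^{1/2}$.

The lower bounds persist under any finite number of additional derivatives. We also treat slopes of both signs, where nonparametric rates return near equilibria.

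Several ingredients are borrowed. Budgeon et al. (2017) construct progression curves by integrating the reciprocal of a fitted slope. Sample quantiles within bins are used by Brown et al. (2008), and the aim of making one estimate serve both for a function and for its integrals is that of Bickel and Ritov (2003). The iterated logarithm has the same origin as for the standardized empirical process (Eicker 1979; Jaeschke 1979). Our sharp lower bound uses independent sign perturbations in the manner of Korostelev (1993).

Section 2 describes the model and Section 3 the estimator. The results are stated in Section 4 and their scope is discussed in Section 5. All proofs are in the Supplement.

## 2. DYNAMIC MODELING THROUGH TRAVEL TIMES

### 2.1. Basic Model

Subject $i$ has a smooth path $Y_i$ and an independent, possibly unobserved, entry time $T_i$. The data are the independent and identically distributed pairs
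$$(X_i,Z_i)=(Y_i(T_i),Y_i'(T_i)),\qquad i=1,\dots,n.$$
The levels of interest are scaled to $\mathcal J=[0,1]$. If the paths extend beyond $\mathcal J$, we retain the subjects with $X_i\in\mathcal J$ and condition on that event. We assume:

*(A1)* The pair $(X,Z)$ has a density $f$ supported on $\mathcal J\times\mathcal Z$, where $\mathcal Z=[d_1,d_2]$.

*(A2)* On this rectangle, $0<m\le f\le M<\infty$.

*(A3)* On this rectangle, $|f(u,z)-f(u',z')|\le L(|u-u'|+|z-z'|)$.

Assumptions (A1) and (A2) correspond to (B1) and (B2) of Dawson and Müller, while (A3) replaces their higher-order differentiability condition (B3). We write $\mathcal F$ for the class of these densities, $f_X$ for the density of $X$, and $f(z|u)$ and $F(z|u)$ for the conditional density and distribution function of $Z$.

Increasing processes have $d_1\ge0$. Declining processes are handled by working with $1-Y$, which exchanges $\alpha$ and $1-\alpha$.

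### 2.2. Quantile Trajectories and Their Speed

Let $\xi_\alpha(u)=F^{-1}(\alpha|u)$. The $\alpha$-quantile trajectory from $x$ is defined by
$$z_{\alpha,x}'(s)=\xi_\alpha(z_{\alpha,x}(s)),\qquad z_{\alpha,x}(0)=x,\tag{2}$$
and is stopped at an endpoint of $\mathcal J$ if it would otherwise leave $\mathcal J$.

Fix $\tau>0$ and put $\bar\alpha=\min(\alpha,1-\alpha)$. Unless stated otherwise, the positive constants $c,C,\Lambda$ depend only on $d_1,d_2,m,M,L,\tau$. The values of $c$ and $C$ may change between occurrences.

**Proposition 1.** *Under (A1)–(A3), for all $\alpha\in(0,1)$ and $u,u'\in\mathcal J$,*
$$c\alpha\le\xi_\alpha(u)-d_1\le C\alpha,\qquad c(1-\alpha)\le d_2-\xi_\alpha(u)\le C(1-\alpha),$$
$$|\xi_\alpha(u)-\xi_\alpha(u')|\le\Lambda\bar\alpha|u-u'|.$$
*Equation (2) has a unique solution. With $v=|\xi_\alpha(x)|$, it satisfies*
$$ve^{-\Lambda s}\le|\xi_\alpha(z_{\alpha,x}(s))|\le ve^{\Lambda s}.$$

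If $\xi_\alpha(x)>0$, the trajectory is the inverse of the travel time
$$H(y)=\int_x^y\frac{du}{\xi_\alpha(u)}$$
until it stops. By Proposition 1 it covers a distance of order at most $v$ by time $\tau$. The initial speed therefore limits the amount of averaging.

## 3. ESTIMATION

### 3.1. Estimation of Instantaneous Quantiles

Put $k=\lceil n^{2/3}\rceil$ and $B=\lfloor(n+1)/(k+1)\rfloor$. Cut $\mathcal J$ at the ordered levels $X_{(j(k+1))}$, $1\le j<B$. This gives consecutive blocks $I_1,\dots,I_B$, each containing its left endpoint.

The interior of every block except the last contains exactly $k$ observed levels. The last contains between $k$ and $2k$, and there we retain the $k$ subjects with the smallest labels. Let $Z_{j,1}\le\dots\le Z_{j,k}$ be the ordered slopes of the $k$ subjects in block $j$, and define
$$\hat\xi_\alpha(u)=Z_{j,\lceil\alpha k\rceil},\qquad u\in I_j.\tag{3}$$
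The same blocks are used for all $\alpha$.

### 3.2. Exact Integration of the Differential Equation

The estimate $\hat z_{\alpha,x}$ starts at $x$ and moves through each block with the constant velocity (3). It comes to rest on reaching the end of $\mathcal J$, or a cut point beyond which the velocity is zero or has the opposite sign.

The resulting curve is piecewise linear, so there is no discretization error. Curves with the same start and different $\alpha$ do not cross, because (3) is nondecreasing in $\alpha$. None of the constants in (A1)–(A3) needs to be known.

We measure the error by
$$\mathcal E(\alpha,x)=\sup_{0\le s\le\tau}|\hat z_{\alpha,x}(s)-z_{\alpha,x}(s)|,$$
and write $\tilde{\mathcal E}(\alpha,x)$ for the same quantity for an arbitrary estimator $\tilde z$.

## 4. THEORETICAL RESULTS

Theorem 1 bounds the error of each trajectory in terms of its quantile level and speed, without assuming monotonicity. Theorem 2, the main result, treats the whole family for monotone processes. Theorem 3 gives the lower bounds.

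**Theorem 1.** *Under (A1)–(A3), for all $n$, $\alpha\in(0,1)$ and $x\in\mathcal J$,*
$$\{E\,\mathcal E(\alpha,x)^2\}^{1/2}\le C\left\{\frac{\bar\alpha}{n(|\xi_\alpha(x)|+n^{-1/3})}\right\}^{1/2}+Cn^{-2/3}.$$

For an increasing process $\xi_\alpha(x)\ge c\alpha$, so the factor $\bar\alpha$ compensates for a small speed. When $d_1=0$, define
$$\rho_n(f,x)=\left\{\frac{2\tau\log\log n}{n\,f(x,0)}\right\}^{1/2}.$$

**Theorem 2.** *Assume (A1)–(A3) with $d_1\ge0$. Suprema below run over all $\alpha\in(0,1)$ and, where indicated, all $x\in\mathcal J$.*

*(i) We have $\sup_{f\in\mathcal F}\sup_{\alpha,x}E_f\,\mathcal E(\alpha,x)^2\le C/n$. If $d_1>0$, then also $\sup_{\alpha,x}\mathcal E(\alpha,x)=O_p(n^{-1/2})$, uniformly over $\mathcal F$.*

*(ii) If $d_1=0$, then for each $x\in[0,1)$ and $\varepsilon>0$,*
$$\sup_{f\in\mathcal F}P_f\Big\{\sup_\alpha\mathcal E(\alpha,x)>(1+\varepsilon)\rho_n(f,x)\Big\}\to0.$$

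*(iii) If $d_1=0$, then*
$$\sup_{f\in\mathcal F}P_f\Big\{\sup_{\alpha,x}\mathcal E(\alpha,x)>C(\log n/n)^{1/2}\Big\}\to0.$$

An informal count explains these rates. When $d_1=0$ and $\alpha$ is small, the trajectory is governed by the subjects in a level–slope box with sides of order $\alpha$. There are about $n\alpha^2$ of them. A relative error $(n\alpha^2)^{-1/2}$ over a distance $\alpha$ gives an absolute error $n^{-1/2}$ at every scale. There are of order $\log n$ nearly independent scales at one starting level, and polynomially many boxes when the starting level varies.

For the lower bounds, fix $f_0\in\mathcal F$ with $m<f_0<M$ and Lipschitz constant less than $L$. Fix an integer $p\ge1$ and $\delta_0>0$. Let $\mathcal N$ consist of those $f\in\mathcal F$ for which $f-f_0$ is smooth and has all partial derivatives of orders $0,\dots,p$ bounded by $\delta_0$. Infima are over all estimators.

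**Theorem 3.** *The following hold, with $c>0$ allowed to depend on all the fixed quantities.*

*(i) Fix $x\in(0,1)$ and $\alpha_0\in(0,1/2)$. For all large $n$ and all $\alpha\in[\alpha_0,1-\alpha_0]$, with $v=|\xi_\alpha(x)|$ computed under $f_0$,*
$$\inf_{\tilde z}\sup_{f\in\mathcal N}P_f\Big\{\tilde{\mathcal E}(\alpha,x)\ge c\min\big((nv)^{-1/2},\,n^{-p/(2p+1)}\big)\Big\}\ge c.$$

*(ii) If $d_1=0$, then for each $x\in[0,1)$ and $\varepsilon\in(0,1)$,*
$$\inf_{\tilde z}\sup_{f\in\mathcal N}P_f\Big\{\sup_\alpha\tilde{\mathcal E}(\alpha,x)>(1-\varepsilon)\rho_n(f,x)\Big\}\to1.$$

*(iii) If $d_1=0$, then*
$$\inf_{\tilde z}\sup_{f\in\mathcal N}P_f\Big\{\sup_{\alpha,x}\tilde{\mathcal E}(\alpha,x)>c(\log n/n)^{1/2}\Big\}\to1.$$

*If $f_0$ is constant, these statements remain true when $f$ is restricted to densities generated as in Section 2.1 by infinitely differentiable paths with slopes in $\mathcal Z$, for any prescribed law of $T$ on $[0,1]$.*

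Thus all rates in Theorem 2, and the constant in its part (ii), are minimax. With $p=1$, Theorem 3(i) matches Theorem 1 at every speed for central quantile levels.

Near an equilibrium, extra smoothness can make (1) better than Theorem 1, and the two bounds can then be combined. Suppose $\tilde\xi_\alpha$ has uniform error $O_p(\beta_n)$, where $n^{-1/2}\le\beta_n=o(n^{-1/3})$, and take $\delta_n^q=O(\beta_n)$ in (1). Put $v_n^*=1/(n\beta_n^2)$. Use $\tilde\psi$ if $|\tilde\xi_\alpha(x)|\le v_n^*$, and $\hat z_{\alpha,x}$ otherwise. Since $\beta_n=o(v_n^*)$, with probability tending to one the first choice implies $v\le2v_n^*$ and the second implies $v\ge v_n^*/2$. The combined error is therefore $O_p(\min\{\beta_n,(nv)^{-1/2}\})$.

Finally, the estimator loses nothing in the regular case.

**Theorem 4.** *Assume (A1)–(A3), and fix $\alpha$ and $x$ with $\xi_\alpha(x)\ne0$ and $z_{\alpha,x}(\tau)\in(0,1)$. Write $z=z_{\alpha,x}$. Then $\sqrt n(\hat z_{\alpha,x}-z)$ converges weakly in $C[0,\tau]$ to $s\mapsto z'(s)\mathbb B(\Sigma(s))$, where $\mathbb B$ is a standard Brownian motion and*
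$$\Sigma(s)=\alpha(1-\alpha)\int_0^s\frac{f_X(z(t))}{f(z(t),z'(t))^2\,|z'(t)|^3}\,dt.$$
*For each $s$, the estimator is regular and asymptotically efficient in the model of all positive Lipschitz densities on $\mathcal J\times\mathcal Z$.*

For the uniform density on the unit square, $z(s)=x+\alpha s$ and the limiting variance is $(1-\alpha)s$. It tends to $s$ as $\alpha\to0$, in agreement with the constant in $\rho_n$.

## 5. DISCUSSION

Under (A1)–(A3), the whole family of quantile trajectories of a monotone process can be recovered at the parametric rate, apart from logarithmic factors that are unavoidable when slopes reach zero. No trimming of extreme quantiles is needed, and higher-order smoothing cannot improve the rates.

As in Dawson and Müller (2018), the theory assumes exact levels and slopes. Measurement error would blur the edge of the slope distribution and requires a separate analysis. The balance between speed and variance relies on a density that is positive up to a fixed edge, so other tail behavior may give other rates. We have not determined the optimal constant in Theorem 2(iii) or studied finite-sample performance numerically.

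## SUPPLEMENT: PROOFS

Throughout, put
$$h=n^{-1/3},\qquad \sigma_\alpha=h\bar\alpha^{1/2}+h^2,\qquad q_\alpha(u)=1/f(\xi_\alpha(u)|u).$$
Then $1/k\le h^2$, $h/k\le1/n$ and $\sigma_\alpha\le2h$. Since $\mathcal E\le1$, we may assume that $n$ is large.

***Proof of Proposition 1:*** The conditional density lies between $c$ and $C$ and is Lipschitz in both arguments. This gives the first two bounds.

The function $f(\cdot|u)-f(\cdot|u')$ is $O(|u-u'|)$ and integrates to zero. Integrating it from the nearer end of $\mathcal Z$ gives
$$|F(z|u)-F(z|u')|\le C|u-u'|\min(z-d_1,d_2-z).$$
At $z=\xi_\alpha(u)$ the right side is at most $C\bar\alpha|u-u'|$. The lower bound on $f(\cdot|u')$ now gives the Lipschitz bound, and hence uniqueness in (2).

Finally, $s\mapsto\xi_\alpha(z_{\alpha,x}(s))$ is Lipschitz, and its derivative is bounded in absolute value by $\Lambda|\xi_\alpha(z_{\alpha,x}(s))|$. Gronwall's inequality gives the last assertion. ∎

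Three lemmas prepare the upper bounds. The first uses Doob's inequality twice, as in Cairoli (1970).

*Lemma 1.* Let $(U_{j,1},\dots,U_{j,k})$, $j=1,\dots,J$, be the order statistics of independent uniform samples of size $k$. For $0\le c_j\le c_*$, $1\le r_0\le k$ and $t>0$, with probability at least $1-32e^{-t}$,
$$\max_{i\le J}\max_{r\le r_0}\Big|\sum_{j\le i}c_j\Big(U_{j,r}-\frac r{k+1}\Big)\Big|\le\frac{(2tr_0\sum_jc_j^2)^{1/2}+c_*t}{k+1}.$$
By symmetry, the same holds for the maximum over $r\ge k+1-r_0$.

*Proof.* Write $U_{j,r}=\Gamma_{j,r}/\Gamma_{j,k+1}$, where the $\Gamma_{j,r}$ are partial sums of independent standard exponential variables. The ratios are independent of the denominators, so
$$E(\Gamma_{j,r}-r\mid U)=(k+1)U_{j,r}-r.$$
Put $M_{i,r}=\sum_{j\le i}c_j(\Gamma_{j,r}-r)$. The sum in the lemma equals $E(M_{i,r}\mid U)/(k+1)$.

For $|\lambda|<1/c_*$, the process $\max_i e^{\lambda M_{i,r}/2}$ is a submartingale in $r$, and $e^{\lambda M_{i,r_0}/2}$ is a submartingale in $i$. Jensen's inequality and two applications of Doob's $L^2$ inequality give
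$$E\max_{i,\,r\le r_0}e^{\lambda E(M_{i,r}|U)}\le16\,Ee^{\lambda M_{J,r_0}}\le16\exp\left\{\frac{\lambda^2r_0\sum_jc_j^2}{2(1-c_*|\lambda|)}\right\}.$$
The last step uses $-y-\log(1-y)\le y^2/\{2(1-|y|)\}$ for $|y|<1$. Apply Markov's inequality and optimize over each sign of $\lambda$. ∎

*Lemma 2.* There is an event $\Omega_n$, determined by the cut points and with $P(\Omega_n^c)\le Cn^{-2}$, on which the following hold uniformly over $\mathcal F$.

(a) All blocks satisfy $ch\le|I_j|\le Ch$. For $j<B$ and $u\in I_j$,
$$|I_j|=(1+o(1))\frac{k+1}{nf_X(u)}.$$

(b) Given the cut points, there are variables $U_{j,r}$ as in Lemma 1 with the following property. Put $A_\alpha(u)=U_{j,r}-r/(k+1)$ for $u\in I_j$ and $r=\lceil\alpha k\rceil$. Then, for all $\alpha$,
$$\hat\xi_\alpha-\xi_\alpha=q_\alpha A_\alpha+b_\alpha+O(h^2+A_\alpha^2),\qquad |\hat\xi_\alpha-\xi_\alpha|\le C(|A_\alpha|+\sigma_\alpha),\tag{4}$$
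where the function $b_\alpha$ satisfies
$$\sup_{x,y\in\mathcal J}\Big|\int_x^yb_\alpha(u)\,du\Big|\le C\bar\alpha h^2.\tag{5}$$

*Proof.* The mass $\int_{I_j}f_X$ is distributed as an order statistic of $n$ uniform variables. Its rank is $k+1$ for $j<B$, and lies between $k+1$ and $2k+1$ for $j=B$. Apply Lemma 1 to a single sample of size $n$, with $t=3\log n$. Outside an event of probability $Cn^{-2}$, every mass is within $C(k\log n)^{1/2}/n=o(h)$ of its mean. Since $f_X$ is Lipschitz and lies between $c$ and $C$, part (a) follows.

Given the cut points, the retained slopes form independent samples of size $k$ from the distributions $F_j=P(Z\le\cdot\mid X\in I_j)$. Thus $Z_{j,r}=Q_j(U_{j,r})$, where $Q_j=F_j^{-1}$.

Each $F_j$ is a mixture of the $F(\cdot|u)$, $u\in I_j$. Hence $Q_j'$ is bounded and Lipschitz, and $Q_j(\alpha)$ lies between the extremes of $\xi_\alpha$ on $I_j$. Define $b_\alpha(u)=Q_j(\alpha)-\xi_\alpha(u)$ on $I_j$. Proposition 1 and (A3) give
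$$|b_\alpha(u)|\le C\bar\alpha h,\qquad |Q_j'(\alpha)-q_\alpha(u)|\le Ch.$$
Since $|r/(k+1)-\alpha|\le h^2$, expanding $Q_j$ about $\alpha$ proves (4).

Let $\bar f(u)$ be the average of $f(u,\cdot)$ between $\xi_\alpha(u)$ and $Q_j(\alpha)$. The definition of $Q_j$ gives
$$0=\int_{I_j}f_X(u)\{F(Q_j(\alpha)|u)-\alpha\}\,du=\int_{I_j}\bar f(u)b_\alpha(u)\,du.$$
On $I_j$, the function $\bar f$ is within $Ch$ of a constant that is at least $m$. Therefore $|\int_{I_j}b_\alpha|\le C\bar\alpha h^3$. Any interval consists of at most $C/h$ whole blocks and two partial blocks, and each partial block contributes at most $C\bar\alpha h^2$. This proves (5). ∎

In the upper bounds we work on $\Omega_n$, conditionally on the cut points. For $t\ge1$, Lemma 1 shows that each of the next three inequalities fails with probability at most $32e^{-t}$. On any one block, for any one $\alpha$,
$$|A_\alpha|\le Ct\sigma_\alpha,\tag{6}$$
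because $\min(r,k+1-r)\le\bar\alpha k+1$. On any one block,
$$\sup_{\alpha\le h}|A_\alpha|\le C\{(t/n)^{1/2}+th^2\}.\tag{7}$$
For $0<a\le1$ and any interval $[x,x+\ell]$, with $h_*$ the greatest length of a block meeting it,
$$\sup_{\alpha\le a}\ \sup_{y\in[x,x+\ell]\cap\mathcal J}\Big|\int_x^yA_\alpha\Big|\le\frac{(2t\lceil ak\rceil\ell h_*)^{1/2}+th_*}{k+1}.\tag{8}$$
For (8), take $c_j=|I_j\cap[x,x+\ell]|$ and note that the integral is piecewise linear in $y$.

There are at most $n$ pairs $(j,r)$. Applying the bound behind (6) to each pair with $t=2\log n$ shows that, with probability at least $1-32/n$,
$$|A_\alpha(u)|\le C\sigma_\alpha\log n\quad\text{for all }\alpha\text{ and }u.\tag{9}$$

*Lemma 3.* Fix $\alpha$ and $x$ and omit them from the notation. Put $v=|\xi(x)|$ and $C_0=\tau e^{\Lambda\tau}$.

(a) If $|\hat\xi-\xi|\le\delta$ on $[x-\ell,x+\ell]\cap\mathcal J$ for some $\ell>C_0(v+\delta)$, then $\mathcal E\le C_0\delta$.

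(b) On $\Omega_n$, suppose $\xi(x)>0$ and put
$$W=[x,z(2\tau)],\qquad D=\sup_W|A|,\qquad R=h^2+(D^2+\sigma^2)/v.$$
If $|\hat\xi/\xi-1|\le\eta\le1/2$ on $W$, then
$$\mathcal E\le\frac{q(x)+C(v+\bar\alpha)}{v}\sup_{x\le y\le z((1+\eta)\tau)}\Big|\int_x^yA\Big|+CR.\tag{10}$$
If, in addition, neither trajectory has reached 1 by time $s\le\tau$, then for some $y_s$ between $z(s)$ and $\hat z(s)$,
$$\hat z(s)-z(s)=\xi(y_s)\int_x^{\hat z(s)}wA+O(R),\qquad w=q/\xi^2.\tag{11}$$
The mirror images of these statements hold when $\xi(x)<0$.

*Proof.* (a) Extend both fields as constants beyond the ends of $\mathcal J$, and let the trajectories continue there. The stopped trajectories are the projections of the extended ones onto $\mathcal J$, so it suffices to compare the extended ones.

While $|\hat z-x|<\ell$, we have $|\hat z'-\xi(\hat z)|\le\delta$ almost everywhere. This includes periods of rest at a cut point, because zero then lies between the two one-sided values of $\hat\xi$. Gronwall's inequality gives $|\hat z-z|\le C_0\delta$ up to time $\tau$ or the first exit, whichever is earlier. Since $|z-x|\le C_0v$, no exit occurs by time $\tau$.

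(b) By Proposition 1, $cv\le\xi\le Cv$ on $W$ and $|W|\le Cv$. Put $\hat H(y)=\int_x^y du/\hat\xi(u)$. Since $\hat H\ge H/(1+\eta)$ on $W$, we have $\hat z(s)\le z((1+\eta)s)$ for $s\le\tau$.

If neither trajectory has stopped, then $H(z(s))=s=\hat H(\hat z(s))$. Hence
$$\frac{\hat z(s)-z(s)}{\xi(y_s)}=H(\hat z(s))-H(z(s))=(H-\hat H)(\hat z(s)).\tag{12}$$
In general the middle term is still bounded in absolute value by the last. Indeed, $\hat z(s)<z(s)$ implies $\hat H(\hat z(s))=s\ge H(z(s))$, while $\hat z(s)>z(s)$ implies $H(z(s))=s\ge\hat H(\hat z(s))$.

On $W$, (4) yields
$$\frac1\xi-\frac1{\hat\xi}=wA+\frac b{\xi^2}+O\Big(\frac{h^2+D^2}{v^2}+\frac{D^2+\sigma^2}{v^3}\Big).$$
The supremum and total variation of $\xi^{-2}$ on $W$ are $O(v^{-2})$. Integration by parts and (5) therefore give $\int_x^y b/\xi^2=O(\sigma^2/v^2)$. As $|W|\le Cv$ and $v\le C$,
$$(H-\hat H)(y)=\int_x^ywA+O(R/v),\qquad y\in W.$$
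Together with (12), this proves (11).

On $W$ we also have $\xi=v(1+O(\bar\alpha))$ and $|w'|\le C(v^{-2}+\bar\alpha v^{-3})$. The total variation of $w$ is thus at most $C(v+\bar\alpha)/v^2$, while $w(x)=q(x)/v^2$. Integrating $\int wA$ by parts and using the inequality form of (12) gives (10). ∎

***Proof of Theorem 1:*** Put $v=|\xi_\alpha(x)|$, $\sigma=\sigma_\alpha$ and $N=1+v/h$. The event $\Omega_n^c$ contributes at most $C/n$ to the root mean squared error. Since
$$\sigma N^{-1/2}\le\{\bar\alpha/(n(v+h))\}^{1/2}+h^2,$$
it suffices to prove the conditional bound $\|\mathcal E\|_2\le C(\sigma N^{-1/2}+h^2)$ on $\Omega_n$.

For $t\ge1$, use Lemma 3(a) with $\delta=Ct\sigma$ and $\ell=2C_0(v+\delta)$. The window meets at most $CNt$ blocks. By (4) and (6), $P(\mathcal E>Ct\sigma)\le CNte^{-t}$, and so
$$E\mathcal E^4\le CN\sigma^4.\tag{13}$$
This settles the case $v\le h$.

Now let $v>h$, and by symmetry take $\xi_\alpha(x)>0$. The interval $W$ meets at most $CN$ blocks, and $v/\sigma\ge N/4$. By (4) and (6), the hypothesis of Lemma 3(b) with $\eta=1/2$ fails with probability at most $CNe^{-cN}$. By (13) and the Cauchy–Schwarz inequality, this failure contributes at most $C\sigma^2/N$ to $E\mathcal E^2$.

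It remains to bound the right side of (10). The values of $A$ on different blocks are independent and centered, with variance at most $C\sigma^2$. Doob's inequality gives
$$v^{-1}\Big\|\sup_{y\in W}\Big|\int_x^yA\Big|\Big\|_2\le C\sigma(h/v)^{1/2}\le C\sigma N^{-1/2}.$$
Also $ED^4\le CN\sigma^4$ by (6), whence
$$\|R\|_2\le h^2+C\sigma^2N^{1/2}/v\le h^2+C\sigma N^{-1/2}.\qquad∎$$

***Proof of Theorem 2:*** The mean square bound in (i) follows from Theorem 1 and $\xi_\alpha\ge c\alpha$. All estimates below are uniform over $\mathcal F$.

*Step 1: a simultaneous bound.* Consider all $\alpha$ if $d_1>0$, and $\alpha\ge h$ if $d_1=0$. Then $v=\xi_\alpha(x)$ satisfies $\sigma_\alpha/v\le Ch^{1/2}$ and $\sigma_\alpha^2/v\le Ch^2$. On the event (9), Lemma 3(b) therefore applies to all these $\alpha$ and all $x$, with $\eta_n=Ch^{1/2}\log n\to0$. It gives
$$\mathcal E(\alpha,x)\le\frac{q_\alpha(x)+C(v+\alpha)}v\sup_{x\le y\le z_{\alpha,x}((1+\eta_n)\tau)}\Big|\int_x^yA_\alpha\Big|+Ch^2\log^2n.\tag{14}$$
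The last term is $o(n^{-1/2})$.

Applied to $[0,1]$ with $a=1$, inequality (8) gives $\sup_{\alpha,x,y}|\int_x^yA_\alpha|=O_p(n^{-1/2})$. This completes (i). From now on let $d_1=0$. The same argument shows that, for each fixed $\eta>0$,
$$\sup_{\alpha\ge\eta,\,x}\mathcal E(\alpha,x)=O_p(n^{-1/2}).\tag{15}$$

*Step 2: the levels $\alpha\le h$.* Here $v\le Ch$ and $\sigma_\alpha\le2n^{-1/2}$. For $1\le t\le\log n$, inequalities (4) and (7) give
$$\sup_{\alpha\le h}|\hat\xi_\alpha-\xi_\alpha|\le C(t/n)^{1/2}\le Ch$$
on any one block, except with probability $32e^{-t}$. Lemma 3(a) applies with a window of length $Ch$, which meets a bounded number of blocks. Hence, for each $x$,
$$\sup_{\alpha\le h}\mathcal E(\alpha,x)=O_p(n^{-1/2}).\tag{16}$$
Taking $t=\log n$ and a union over all blocks gives $\sup_{\alpha\le h,\,x}\mathcal E(\alpha,x)\le C(\log n/n)^{1/2}$ with probability tending to one.

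*Step 3: proof of (iii).* Cover the remaining pairs $(\alpha,x)$ by cells $[a/2,a]\times[la,(l+1)a]$, where $a=2^{-i}\in[h,1]$ and $0\le l<1/a$. There are $O(1/h)$ cells.

Within a cell $ca\le v\le Ca$, and the integral in (14) is a difference of two integrals that start at $la$ and end in $[la,la+Ca]$. By (8), except with probability $32e^{-t}$, the first term in (14) is at most
$$\frac Ca\cdot\frac{(ta^2kh)^{1/2}+th}{k}\le C\{(t/n)^{1/2}+th^2\}$$
throughout the cell. Take $t=\log n$, sum over the cells and use Step 2.

*Step 4: proof of (ii).* Fix a small $\eta>0$. Cover $[h,\eta]$ by the intervals $[a/(1+\eta),a]$ with $a=\eta(1+\eta)^{-i}\ge h$, $i\ge0$. There are at most $C\eta^{-1}\log n$ of them.

Put $q_0=f_X(x)/f(x,0)$. For $\alpha\le\eta$ and $|u-x|\le C\eta$, Lipschitz continuity gives
$$q_\alpha(u)=q_0(1+O(\eta)),\qquad \xi_\alpha(u)=\alpha q_0(1+O(\eta)).$$
For $\alpha$ in the interval with right endpoint $a$, the factor in front of the supremum in (14) is thus at most $(1+C\eta)/a$. For large $n$, the range of $y$ lies in $[x,x+\ell]$ with $\ell=(1+C\eta)\tau aq_0$.

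If $\eta$ is small and $n$ is large, this range avoids the last block. Lemma 2(a) and $hk\to\infty$ then give
$$h_*\le(1+C\eta)\frac{k+1}{nf_X(x)},\qquad \lceil ak\rceil\le(1+\eta)ak.$$
Substituting (8) into (14), the factor $a$ cancels in the leading term. On the event (9), and outside a further event of probability $32e^{-t}$,
$$\mathcal E(\alpha,x)\le(1+C\eta)\Big\{\frac{2t\tau}{nf(x,0)}\Big\}^{1/2}+Ch^2(t+\log^2n)$$
for all $\alpha\ge h$ in the interval.

Take $t=(1+\eta)\log\log n$. The failure probabilities sum to at most $C\eta^{-1}(\log n)^{-\eta}\to0$. By (15) and (16), the other quantile levels contribute $O_p(n^{-1/2})=o_p(\rho_n)$. Choosing $\eta$ small relative to $\varepsilon$ proves (ii). ∎

The lower bounds rest on a testing lemma.

*Lemma 4.* Let $\gamma_1,\dots,\gamma_K$ vanish outside disjoint sets $S_1,\dots,S_K$, and suppose
$$\int\gamma_i=0,\qquad |\gamma_i/f_0|\le\kappa\le1/2,\qquad n\int\gamma_i^2/f_0\le\chi.$$
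Draw $\theta$ uniformly from $\{-1,1\}^K$, and then $n$ observations from $f_\theta=f_0+\sum_i\theta_i\gamma_i$. Let $\tilde\theta$ be any estimator of $\theta$.

(a) If $K=1$ and $\chi\le1$, then $P(\tilde\theta\ne\theta)$ is at least a positive absolute constant.

(b) Suppose $K\to\infty$, $\kappa\to0$, $\sum_i\{nP_{f_0}(S_i)\}^{-1}\to0$, and $\chi\le2(1-\eta)\log K$ for a fixed $\eta\in(0,1)$. Then $P(\tilde\theta=\theta)\to0$, uniformly over estimators.

*Proof.* First consider $N$ observations from one of the laws $(1\pm a)\,dP$, where $E_Pa=0$, $|a|\le\kappa$ and $NE_Pa^2\le\chi'$. With $L_\pm$ the likelihood ratios relative to $P^N$, the Bayes error is $\frac12E_P\min(L_+,L_-)$. We have
$$\log\min(L_+,L_-)=\frac12\sum\log(1-a^2)-\frac12\Big|\sum\log\frac{1+a}{1-a}\Big|,$$
where the sums run over the observations. Now $\log(1-a^2)\ge-(1+2\kappa^2)a^2$ and $\log\{(1+a)/(1-a)\}=2a+O(\kappa a^2)$, while $E_P|\sum a|\le\sqrt{\chi'}$. By Jensen's inequality, the Bayes error is at least
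$$\tfrac12\exp\{-(\tfrac12+C\kappa)\chi'-\sqrt{\chi'}\},\tag{17}$$
with $C$ absolute. This proves (a).

For (b), condition on which set $S_i$, if any, contains each observation. This allocation is independent of $\theta$. Given the allocation, the $K$ testing problems are independent, so the best probability of recovering $\theta$ is the product of the individual Bayes success probabilities.

By Chebyshev's inequality, with probability tending to one every $S_i$ contains at most $(1+\eta)nP_{f_0}(S_i)$ observations. Apply (17) with $P=P_{f_0}(\cdot|S_i)$, $a=\gamma_i/f_0$ and $\chi'=2(1-\eta^2)\log K$. Each Bayes error is at least $K^{-1+\eta^2+o(1)}$, so the product is at most $\exp(-K^{\eta^2+o(1)})\to0$. ∎

***Proof of Theorem 3:*** All perturbations below satisfy
$$\int\gamma_i(u,z)\,dz=\int z\gamma_i(u,z)\,dz=0\quad\text{for every }u.\tag{18}$$
In particular they leave $f_X$ unchanged. The $\alpha$-quantiles $\xi^0$ and $\xi^\theta$ under $f_0$ and $f_\theta$ therefore satisfy
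$$\int_{\xi^0(u)}^{\xi^\theta(u)}f_0(u,z)\,dz=-\sum_i\theta_i\int_{d_1}^{\xi^\theta(u)}\gamma_i(u,z)\,dz.\tag{19}$$

*Part (i).* Take smooth functions $\varphi$ and $G$, compactly supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$, with $\int G=0$. Put $\ell=\max(v,n^{-1/(2p+1)})$, $\delta=c_3(n\ell)^{-1/2}$, and
$$\gamma(u,z)=\delta\,\varphi\Big(\frac{u-x}{c_2\ell}\Big)G'\Big(\frac{z-\xi^0(x)}{c_1}\Big).$$
Choose $c_1$ and then $c_2$ so small that the support lies in the open rectangle and $|\xi^0(u)-\xi^0(x)|\le c_1/4$ for $|u-x|\le c_2\ell$. Proposition 1 allows this uniformly in $\alpha\in[\alpha_0,1-\alpha_0]$.

We have $\delta\le c_3\ell^p$ and $\ell\le C$. For small $c_3$, the densities $f_\pm=f_0\pm\gamma$ therefore belong to $\mathcal N$ and satisfy Lemma 4(a). By (19) we may also ensure $|\xi^\pm-\xi^0|\le C\delta\le c_1/4$. For $|u-x|\le c_2\ell/2$, the right side of (19) then equals $\mp c_1\delta$. Hence $\xi^--\xi^+\ge2c_1\delta/M$ on this interval.

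Both initial speeds are $O(\ell)$, so both trajectories stay in the interval up to a fixed time $s_0\in(0,\tau]$. Until then their difference $\Delta=z^--z^+$ satisfies
$$\Delta'\ge2c_1\delta/M-\Lambda|\Delta|,\qquad \Delta(0)=0.$$
Thus $\Delta(s_0)\ge c\delta$. An estimator with error less than half this gap identifies the sign, and Lemma 4(a) proves (i).

*Parts (ii) and (iii).* Fix a small $\eta>0$. Choose $\varphi\ge0$ in $C_c^\infty(0,\tau)$ with $\|\varphi\|_2=1$ and $\int\varphi\ge(1-\eta)\sqrt\tau$. Choose $g\in C_c^\infty(0,\infty)$ with
$$\|g\|_2=1,\qquad \int g=\int zg(z)\,dz=0,\qquad G(1)\ge1-\eta,$$
where now $G(z)=\int_0^zg$.

To see that $g$ exists, note that a function in $L^2(0,\infty)$ orthogonal to all test functions with these two vanishing moments is affine, hence zero. These test functions are therefore dense, and we may approximate the indicator of $(0,1)$. Fix $\omega>1$ such that $g$, and hence $G$, is supported in $(\omega^{-1/2},\omega^{1/2})$.

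Put $\nu=1/(8p+8)$ and choose starting levels and speeds as follows.

- For (ii), let $x_i=x$, and let $v_1,\dots,v_K$ be the integer powers of $\omega$ in $[n^{-2\nu},n^{-\nu}]$. Then $\log K\sim\log\log n$.
- For (iii), let $x=1/2$, $v_i=n^{-\nu}$ and $x_i=x+3\tau in^{-\nu}$ for $1\le i\le K=\lfloor n^{\nu/2}\rfloor$. Then $\log K\sim(\nu/2)\log n$.

In both cases $\max_i|x_i-x|\to0$. Define
$$\gamma_i(u,z)=\frac{\lambda}{v_i\sqrt n}\,\varphi\Big(\frac{u-x_i}{v_i}\Big)g\Big(\frac z{v_i}\Big),\qquad \lambda^2=2(1-2\eta)f_0(x,0)\log K.$$
These functions are supported in the disjoint boxes
$$S_i=[x_i,x_i+\tau v_i]\times(v_i\omega^{-1/2},v_i\omega^{1/2}).$$
Their derivatives up to order $p$ are $O(\lambda n^{-1/2}v_i^{-p-1})=O(\lambda n^{-1/4})$. Thus $f_\theta\in\mathcal N$ for large $n$, and $f_\theta(x,0)=f_0(x,0)$. Moreover,
$$n\int\gamma_i^2/f_0=(1+o(1))\,2(1-2\eta)\log K,\qquad \sum_i\{nP_{f_0}(S_i)\}^{-1}=O(Kn^{4\nu-1})\to0.$$
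Lemma 4(b) therefore applies.

Let $\alpha_i$ be the quantile level with $\xi^0_{\alpha_i}(x_i)=v_i$. The following estimates concern this level and are uniform in $i$, $\theta$ and $u\in[x_i,x_i+2\tau v_i]$. Proposition 1 gives $\xi^0(u)=v_i(1+o(1))$. The right side of (19) equals
$$-\frac\lambda{\sqrt n}\sum_l\theta_l\,\varphi\Big(\frac{u-x_l}{v_l}\Big)G\Big(\frac{\xi^\theta(u)}{v_l}\Big).$$
At most one term is nonzero, so $\xi^\theta(u)-\xi^0(u)=O(\lambda/\sqrt n)=o(v_i)$. It follows that only the term $l=i$ can contribute, and
$$\xi^\theta(u)-\xi^0(u)=-\frac{\theta_i\lambda}{f_0(x,0)\sqrt n}\,\varphi\Big(\frac{u-x_i}{v_i}\Big)\{G(1)+o(1)\}.$$

At time $\tau$, both trajectories from $x_i$ are at $x_i+\tau v_i(1+o(1))$. Apply (12) with $\xi^0,\xi^\theta$ in place of $\xi,\hat\xi$. This gives
$$z^\theta_{\alpha_i,x_i}(\tau)-z^0_{\alpha_i,x_i}(\tau)=-\frac{\theta_i\lambda}{f_0(x,0)\sqrt n}\Big\{G(1)\int\varphi+o(1)\Big\}.$$
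This difference has sign $-\theta_i$ and absolute value at least
$$\{(1-\eta)^2(1-2\eta)^{1/2}+o(1)\}\Big\{\frac{2\tau\log K}{nf_0(x,0)}\Big\}^{1/2}.\tag{20}$$
An estimator whose error is smaller than (20) at all the pairs $(\alpha_i,x_i)$ recovers every sign $\theta_i$. By Lemma 4(b), this has average probability tending to zero. Substituting the two values of $\log K$ and taking $\eta$ small proves (ii) and (iii).

*Generation by smooth paths.* Let $f_0$ be constant and let $f$ be any of the densities above. Extend $f$ by the same constant to $\mathbb R\times\mathcal Z$, and set
$$a(u,z)=-\frac1{f(u,z)}\int_{d_1}^z y\,\partial_uf(u,y)\,dy.$$
By (18), $a$ is smooth and compactly supported in the open rectangle. Solutions of $Y''=a(Y,Y')$ are thus infinitely differentiable and keep their slopes in $\mathcal Z$. Since $\partial_u(zf)+\partial_z(af)=0$, the flow of $(Y,Y')$ preserves the measure $f\,du\,dz$.

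Let $d=\max(|d_1|,|d_2|)$, and draw $(Y(0),Y'(0))$ from the density proportional to $f$ on $[-d,1+d]\times\mathcal Z$. Every solution that is in $\mathcal J\times\mathcal Z$ at a time $t\in[0,1]$ started in this set. Hence, for any independent $T\in[0,1]$, the pair $(Y(T),Y'(T))$ has density $f$ given $Y(T)\in\mathcal J$. ∎

***Proof of Theorem 4:*** By symmetry take $\xi_\alpha(x)>0$. Constants may now depend on this speed. We prove the limit under any sequence $f_n\in\mathcal F$ converging uniformly to $f$, centering at the trajectory of $f_n$. In (11), the functions $\xi$, $w$ and $z$ are then those of $f_n$, and they converge uniformly to those of $f$.

By (4), (9) and Lemma 3(a), $\mathcal E=o_p(1)$, and with probability tending to one neither trajectory stops by time $\tau$. Expansion (11) therefore holds uniformly in $s$, with remainder $O_p(h^2\log^2n)=o_p(n^{-1/2})$.

Consider $S(y)=\sqrt n\int_x^ywA$ on $[x,y_1]$, where $y_1<1$ is slightly larger than $z(\tau)$. Given the cut points, its block increments are independent and centered, and it is monotone within each block. We have $k\operatorname{Var}A\to\alpha(1-\alpha)$, so Lemma 2(a) gives, uniformly in $y$,
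$$\operatorname{Var}S(y)\to V(y)=\alpha(1-\alpha)\int_x^y\frac{w^2}{f_X}.$$
By (6), the fourth moments of the increments sum to $O(h^{-1}n^2h^8)=O(h)$, so Lindeberg's condition holds.

Under that condition, partial sums of an array of independent centered variables, interpolated on the scale of their cumulative variance, converge weakly to Brownian motion (Prokhorov 1956). Hence $S$ converges weakly to $\mathbb B\circ V$. Substitution in (11) gives the stated limit, because $V(z(s))=\Sigma(s)$.

For efficiency, consider the submodels $f(1+\epsilon a)$, with $a$ Lipschitz and of mean zero. Differentiating the equation that defines the quantile gives
$$\partial_\epsilon\xi(u)\big|_{\epsilon=0}=\frac{\int(\alpha-1\{y\le\xi(u)\})\,a(u,y)f(u,y)\,dy}{f(u,\xi(u))}.$$
Differentiating $H(z(s))=s$ then gives $\partial_\epsilon z(s)|_{\epsilon=0}=E(\psi_sa)$, where
$$\psi_s(X,Z)=\xi(z(s))\,1\{x\le X\le z(s)\}\,\frac{\alpha-1\{Z\le\xi(X)\}}{f(X,\xi(X))\,\xi(X)^2}.$$
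This function has mean zero, and the scores $a$ are dense in the mean-zero subspace of $L^2(f)$. Hence $\psi_s$ is the efficient influence function. Its variance is $z'(s)^2\Sigma(s)$.

Taking $f_n=f(1+a/\sqrt n)$ above, after slightly enlarging $\mathcal F$, shows that the estimator is regular. By the convolution theorem, the limit law of every regular estimator is $N(0,E\psi_s^2)$ convolved with some probability law (van der Vaart 1998, Theorem 25.20). Our estimator has limit $N(0,E\psi_s^2)$ and is therefore efficient. ∎
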